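# Mixing and the maximum of the residual empirical process in the ARCH(p) model: sharp bounds up to the boundary of stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\gamma<0$ be the top Lyapunov exponent of a strictly stationary ARCH($p$) model, and put $\kappa=\min(1,|\gamma|)$. We assume that the innovations have some positive and some negative moment, and that their law is Hölder continuous in total variation under rescaling. We bound the mixing coefficients by $Ce^{-c\kappa^2t}$, uniformly over the whole stationarity region. For weights that are Lipschitz in the parameter and have an envelope in $L^r$, $r>2$, we bound the expected maximum of the centred residual empirical process by $C\min(\sqrt n,1/\kappa)$. For small $\kappa$ both bounds have the correct order, the second in the worst case over weights. Under a Hölder condition on the innovation density, and for coefficients bounded away from zero, Sorokin's maximal inequality holds for all such weights if and only if $n\kappa^2\to\infty$. The upper mixing bound extends to GARCH.

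## 1. Introduction.

The ARCH model of Engle [9] and its GARCH extension [3] are the basic models of conditional heteroscedasticity. We normalize the intercept to one.

**Definition 1.** The ARCH($p$) model with parameter $\mathbf a\in[0,\infty)^p$ is
$$y_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\sigma^2(\mathbf a,\mathbf Y_{t-1}),\qquad \sigma^2(\theta,\mathbf U):=1+\sum_{j=1}^p\theta_jU_j^2 .$$
Here $\mathbf Y_t=(y_t,\dots,y_{t-p+1})$, and the $\varepsilon_t$ are i.i.d. with distribution function $G$.

The following condition is in force for all ARCH and GARCH models below.

**Condition 1.1.** For some $\delta\in(0,1]$ and $L<\infty$,
$$E|\varepsilon_1|^\delta+E|\varepsilon_1|^{-\delta}<\infty,\qquad d_{TV}(\varepsilon_1,e^h\varepsilon_1)\le L|h|^\delta\quad(h\in\mathbb R).$$

Let $A_t$ be the $p\times p$ matrix with first row $\varepsilon_t^2\mathbf a$, ones just below the diagonal, and zeros elsewhere. Taking the sum of the entries as the norm, put
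$$\gamma(\mathbf a)=\inf_m m^{-1}E\log\|A_m\cdots A_1\|,\qquad \mathcal A=\{\mathbf a:\gamma(\mathbf a)<0\},\qquad \kappa=\kappa(\mathbf a)=\min(1,|\gamma(\mathbf a)|).$$
The set $\mathcal A$ is the strict stationarity region of Bougerol and Picard [4], and $\{y_t\}$ always denotes the stationary solution. We write $\alpha(t)\le\beta(t)$ for the strong mixing and absolute regularity coefficients of $\sigma\{y_k,k\le0\}$ and $\sigma\{y_k,k\ge t\}$.

Minimum distance (MD) and generalized M (GM) estimators are functionals of the following process; see [2], [15], [21]. Fix a compact set $\Theta\subset[0,\infty)^p$ containing $\mathbf 0$, and a weight $\varphi(\mathbf U,\theta)$.

**Definition 2.** Let $v_t(x,\theta)=I\{y_t\le x\sigma(\theta,\mathbf Y_{t-1})\}$. The residual empirical process and its centring are
$$W_n(x,\theta)=n^{-1/2}\sum_{t=1}^n\varphi(\mathbf Y_{t-1},\theta)\Bigl[v_t(x,\theta)-n^{-1}\sum_{k=1}^nv_k(x,\theta)\Bigr],$$
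$$b^{\mathbf a}(x,\theta)=\operatorname{Cov}\bigl(\varphi(\mathbf Y_0,\theta),v_1(x,\theta)\bigr).$$

Sorokin [21] considered parameters $\mathbf a_n$ in a compact subset of $\{E\varepsilon_1^2\|\mathbf a\|_1<1\}$. He obtained a uniform geometric bound for strong mixing. Assuming more than eight moments of the innovations and more than four of the weight, he also showed that for every $\rho>0$
$$\sup_{x\in\mathbb R,\,\theta\in\Theta}\Bigl(|W_n(x,\theta)-\sqrt n\,b^{\mathbf a_n}(x,\theta)|-\rho\sqrt n\,\|\theta-\mathbf a_n\|\Bigr)^+=O_p(1).\tag{1.1}$$
He derived (1.1) from a general theorem [21, Theorem 3.3], which requires the square roots of the mixing coefficients to be summable.

More is known at a fixed parameter. Geometric absolute regularity was proved in [5] and [10]. Empirical process theory for mixing sequences ([1], [7], and most recently [6]) then allows the term with $\rho$ to be dropped, and we claim no novelty for that. Explicit geometric rates are given in [11] when $E\varepsilon_1^2\|\mathbf a\|_1<1$, and in [20] for GARCH(1,1) under a contraction condition in the mean. These results do not describe the constants as $\mathbf a$ approaches the boundary of $\mathcal A$. For Gaussian ARCH(1), for instance, $\mathcal A=[0,3.56\ldots)$, while [11] and [21] require $a<1$.

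We determine this dependence and strengthen the general theorem.

1. For all $\mathbf a\in\mathcal A$, $\beta(t)\le Cp\,e^{-c\kappa^2t}$, with constants depending only on $G$. The same holds for GARCH, an extension left for future work in [21]. For ARCH($p$) with small $\kappa$, also $\alpha(t)\ge c\,e^{-C\kappa^2t}$ (Theorem 3.1).
2. For Lipschitz weights with an envelope in $L^r$, $r>2$,
$$E\sup_{x,\theta}|W_n-\sqrt n\,b^{\mathbf a}|\le C\min(\sqrt n,1/\kappa)$$
for all $\mathbf a\in\mathcal A$ and all $n$ (Theorem 2.1). For small $\kappa$, an indicator weight attains this order (Theorem 2.2).
3. Suppose that the innovation density satisfies a Hölder condition and that the coordinates of $\mathbf a_n$ stay away from zero. Then (1.1) holds for all such weights if and only if $n\kappa(\mathbf a_n)^2\to\infty$ (Corollary 2.1).
4. In the general theorem, uniform strong mixing at an arbitrary rate and moments of order above two are enough, provided a single scalar sum is bounded in probability. This proviso is also necessary (Theorem 3.2).

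The first three results rest on the Volterra expansion [13]. Its terms are partition functions of a disordered pinning model, for which superadditivity and concentration are standard tools [12]. We combine these tools with a renewal argument to get a maximal inequality that needs no spectral gap or irreducibility. For ARCH(1) it is the Lundberg–Kingman inequality [14], and $\kappa^{-2}$ is the familiar heavy-traffic time scale.

Several other devices are borrowed. The two-stage coupling follows [21], [11] and [8]. The variance lower bound uses projections as in [17]. The chaining arguments are simple versions of those in [7], [16] and [18].

**Convention.** The constants $C,c>0$ may change from line to line, but never depend on $\mathbf a$ or $n$. Outer expectations are used where needed. For a stationary sequence $f_t$, we write $P_nf=n^{-1}\sum_{t=1}^nf_t$, $Pf=Ef_1$, $\nu_nf=\sqrt n(P_n-P)f$, and $\operatorname{Cov}_n(f,h)=P_n(fh)-P_nf\,P_nh$.

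Section 2 treats the residual process (§2.1) and the estimators (§2.2). It relies on Section 3, which contains the mixing bounds (§3.1) and the general maximal inequalities (§3.2).

## 2. The residual process and robustness of the MD and GM estimators.

Put $\bar x=x/(1+|x|)$, and call a function on $\mathbb R$ *regular* if it is a Hölder function of $\bar x$.

**Condition 2.1.** For some $r>2$ and some function $\Phi$ with $\|\Phi(\mathbf Y_0)\|_r\le B$,
$$|\varphi(\mathbf U,\theta)|\le\Phi(\mathbf U),\qquad|\varphi(\mathbf U,\theta)-\varphi(\mathbf U,\theta')|\le\Phi(\mathbf U)\|\theta-\theta'\|\qquad(\theta,\theta'\in\Theta).$$

**Condition 2.2.** $G$ has a density $g$, and $q(x):=xg(x)$ is regular.

We record three facts about regular functions.

- A Hölder function that approaches limits at $\pm\infty$ at a power rate is regular. Indeed, if $|\bar x-\bar x'|=h$ is small, then either $|x-x'|\le Ch^{1/2}$, or both points lie in the same tail beyond $ch^{-1/4}$.
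- $G$ is regular. Its tails decay at a power rate. An interval of length $h<1$ either lies in $[-2\sqrt h,2\sqrt h]$ or has logarithmic length at most $\sqrt h$, so Condition 1.1 makes $G$ Hölder.
- If $f$ is regular, then $f(\varrho x)$ is Hölder in $(\bar x,\varrho)$ for $\varrho\in[1/2,2]$, because $\overline{\varrho x}=\varrho\bar x/(1-|\bar x|+\varrho|\bar x|)$.

The assumptions of [21] include $E\varepsilon_1^2<\infty$, $\sup(1+x^2)|g'(x)|<\infty$ and $\int|xg'(x)|dx<\infty$. These make $g$ bounded and give Condition 1.1. They also make $q$ Lipschitz, so Chebyshev's inequality gives $|q(x)|\le C|x|^{-1/2}$, and Condition 2.2 follows.

### 2.1. The maximum of the residual process in the ARCH($p$) model.

Put $d(\theta,\mathbf a)=\min\{1,\max_j|\theta_j-a_j|/a_j\}$, with $0/0=0$.

**Theorem 2.1.** *Let Conditions 1.1 and 2.1 hold. There is $C=C(G,p,r,\Theta)$ such that for all $\mathbf a\in\mathcal A$ and $n\ge1$*
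$$E\sup_{x,\theta}|W_n(x,\theta)-\sqrt n\,b^{\mathbf a}(x,\theta)|\le CB\min(\sqrt n,1/\kappa).\tag{2.1}$$
*If Condition 2.2 also holds, then for all $u>0$*
$$P\Bigl(\sup_{x,\theta}\frac{|W_n(x,\theta)-\sqrt n\,b^{\mathbf a}(x,\theta)|}{1+d(\theta,\mathbf a)/\kappa}>Bu\Bigr)\le Cu^{-1/2}.\tag{2.2}$$

By Jensen's inequality, $\gamma(\mathbf a)\le p^{-1}\log(E\varepsilon_1^2\|\mathbf a\|_1)$ whenever the right side is negative. So $\kappa$ is bounded below on the parameter sets of [21], and there (2.1) gives (1.1) with $\rho=0$.

**Proof.** We may take $B=1$. The bound $C\sqrt n$ is trivial. We have $W_n=\sqrt n\operatorname{Cov}_n(\varphi,v)$, and we shall use the identity
$$\sqrt n\,[\operatorname{Cov}_n(f,h)-\operatorname{Cov}(f,h)]=\nu_n(fh)-(P_nh)\nu_nf-(Pf)\nu_nh.\tag{2.3}$$
By Theorem 3.1, the absolute regularity coefficients of $(y_t,\mathbf Y_{t-1})$ are at most $Ce^{-t/\ell}$, for an integer $\ell\le C\kappa^{-2}$. By Lemma 3.4, (2.1) follows once the classes $\{\varphi\}$, $\{v\}$ and $\{\varphi v\}$ are shown to have polynomial $L^1$ bracketing numbers, uniformly in $\mathbf a$.

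Put $X_0=\sigma_1^{-2}$ and $X_j=y_{1-j}^2\sigma_1^{-2}$ for $1\le j\le p$. These variables are positive and independent of $\varepsilon_1$. Every $v_1(x,\theta)$ has the form
$$I\Bigl\{\varepsilon_1\le\pm\Bigl(\sum_{j=0}^pu_jX_j\Bigr)^{1/2}\Bigr\},\qquad u_j\ge0 .$$
The function $u\mapsto E\,\overline{uX_j}$ increases continuously from $0$ to $1$ on $[0,\infty]$. Divide $[0,\infty]$ into $N$ intervals on each of which it increases by $1/N$. By monotonicity, each choice of a sign and of intervals $[u_j^-,u_j^+]$, $0\le j\le p$, gives a bracket.

Since $G$ is regular, $G(\pm\sqrt w)$ is Hölder in $\bar w$, with some exponent $\chi\le1$. Since $w\mapsto\bar w$ is concave on $[0,\infty)$, the mean width of the bracket is at most
$$C\,E\Bigl(\sum_j\bigl[\overline{u_j^+X_j}-\overline{u_j^-X_j}\bigr]\Bigr)^\chi\le C\bigl((p+1)/N\bigr)^\chi .$$
There are $2N^{p+1}$ such brackets. A $1/N$-net in $\Theta$ gives brackets for $\{\varphi\}$, and the Cauchy–Schwarz inequality then handles the products. This proves (2.1).

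For (2.2), the region $d(\theta,\mathbf a)>1/2$ is covered by (2.1). In the remaining region write $\theta_j=a_j(1+z_j)$, where $\|z\|_\infty=d(\theta,\mathbf a)\le1/2$. Put
$$e_{t,j}=a_jy_{t-j}^2/\sigma_t^2,\qquad\varrho_t(z)=\Bigl(1+\sum_jz_je_{t,j}\Bigr)^{1/2},\qquad \Gamma_t(x,z)=G(x\varrho_t(z)).$$
Since $\sum_je_{t,j}\le1$, we have $\varrho_t\in[1/2,2]$. Also $v_t=I\{\varepsilon_t\le x\varrho_t(z)\}$, so $b^{\mathbf a}=\operatorname{Cov}(\varphi,\Gamma)$ and
$$W_n-\sqrt n\,b^{\mathbf a}=M_n^\varphi-(P_n\varphi)M_n^1+\sqrt n\,[\operatorname{Cov}_n-\operatorname{Cov}](\varphi,\Gamma).$$
Here $M_n^\varphi=n^{-1/2}\sum_t\varphi(\mathbf Y_{t-1},\theta)(v_t-\Gamma_t)$, and $M_n^1$ is the same sum with weight one.

The function $\Gamma_t$ is Hölder in $(\bar x,z)$ with a nonrandom constant. Lemma 3.5, with index $(\bar x,z,\theta)$, therefore gives $E\sup|M_n^\varphi|+E\sup|M_n^1|\le C$.

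Because $\Gamma_t(x,0)=G(x)$ is nonrandom, the last term of the decomposition equals
$$\sum_jz_j\int_0^1\sqrt n\,[\operatorname{Cov}_n-\operatorname{Cov}]\bigl(\varphi,\partial_j\Gamma(x,hz)\bigr)\,dh,\qquad \partial_j\Gamma_t=\frac{e_{t,j}\,q(x\varrho_t)}{2\varrho_t^2}.$$
By Condition 2.2, the functions $\partial_j\Gamma_t$ are bounded and Hölder in $(\bar x,z)$, with nonrandom constants. So they, and their products with $\varphi$, have polynomial bracketing numbers. By (2.3) and Lemma 3.4, this term is at most $\|z\|_\infty\zeta/\kappa$, where $E\zeta\le C$.

Finally, $|P_n\varphi|\le P_n\Phi$ and $EP_n\Phi\le1$. Markov's inequality, applied to each factor, gives (2.2). $\square$

**Theorem 2.2.** *Let Condition 1.1 hold. There are $\kappa_0,c>0$, depending on $G$ and $p$, with the following property. For every $\mathbf a\in\mathcal A$ with $\kappa\le\kappa_0$ there is an indicator weight $\varphi_{\mathbf a}(\mathbf U)$, independent of $\theta$ and $n$, such that*
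$$P\Bigl(\sup_x|W_n(x,\mathbf 0)-\sqrt n\,b^{\mathbf a}(x,\mathbf 0)|\ge c\min(\sqrt n,1/\kappa)\Bigr)\ge c\qquad(n\ge1).$$

**Proof.** We use the notation of §3.1, including the constants $c_1\le1/2$ and $m_0$ of Lemma 3.3. Put $\mu_n=\min(\sqrt n,1/\kappa)$ and
$$I_t=I\{\log\sigma_t^2>u\},\qquad I_t'=I\{\log y_t^2>u\},\qquad e_t=I_t'-I_t,\qquad\pi=EI_0 .$$
By (3.6), there is a constant $R$ such that $c\le\pi\le c_1/2\le1/4$ for all $u\in[R/\kappa,2R/\kappa]$. Since $\int E|e_0|\,du=E|\log\varepsilon_0^2|$, we can fix $u$ in this interval with $E|e_0|\le C\kappa$. Take $\varphi_{\mathbf a}(\mathbf U)=I\{\log\sigma^2(\mathbf a,\mathbf U)>u\}$, so that $\varphi_{\mathbf a}(\mathbf Y_{t-1})=I_t$.

*Fluctuations of $\nu_nI$.* The $I_t$ are nondecreasing functions of the independent variables $\varepsilon_k^2$. By Harris's inequality, all their covariances are nonnegative.

We have $\sigma_k^2\ge\sigma_0^2Z_{0,k}$, with independent factors, so
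$$\operatorname{Cov}(I_0,I_k)\ge\pi\,[P(Z_{0,k}\ge1)-\pi].$$
By Lemma 3.3, every interval $[m-2p,m]$ with $m_0\le m\le c_1\kappa^{-2}$ contains a lag at which this is at least $\pi c_1/2$. Summing over the lags $0\le k\le n/2$ gives $E(\nu_nI)^2\ge c\mu_n^2$.

Sums of $N$ terms of a centred, bounded, stationary sequence with $\alpha(k)\le Ce^{-k}$ have fourth moments at most $C'N^2$ [19, Ch. 2]. Apply this to each residue class modulo the integer $\ell$ of the previous proof, and use Minkowski's inequality. Together with the trivial bound for $n\le\ell$, this gives $E(\nu_nI)^4\le C\mu_n^4$. By (3.4),
$$P(\nu_nI\le-c\mu_n)\ge c.\tag{2.4}$$

*Passage to $W_n$.* Let $x=e^{u/2}$. The increment of $W_n(\cdot,\mathbf 0)-\sqrt n\,b^{\mathbf a}(\cdot,\mathbf 0)$ from $-x$ to $x$ is almost surely $-\sqrt n[\operatorname{Cov}_n-\operatorname{Cov}](I,I')$. By (2.3),
$$\sqrt n[\operatorname{Cov}_n-\operatorname{Cov}](I,I')=(1-\pi-P_nI)\,\nu_nI+\bigl[\nu_n(Ie)-(P_nI)\nu_ne-(Pe)\nu_nI\bigr].$$
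On the event in (2.4), $1-\pi-P_nI\ge1/2$.

Davydov's inequality states that $|\operatorname{Cov}(X,Y)|\le8\alpha^{1-2/r}\|X\|_r\|Y\|_r$, where $\alpha$ is the mixing coefficient of $X$ and $Y$. For $f=e$ or $f=Ie$ it gives
$$E(\nu_nf)^2\le\min\bigl(n\|f\|_2^2,\;C\kappa^{-2}\|f\|_4^2\bigr)\le C\kappa^{1/2}\mu_n^2 .$$
Hence the term in square brackets has $L^2$ norm at most $C\kappa^{1/4}\mu_n$. For small $\kappa_0$, Chebyshev's inequality and (2.4) complete the proof. $\square$

**Corollary 2.1.** *Let Condition 1.1 hold, and let $\mathbf a_n\in\mathcal A$.*

*i) Suppose that Condition 2.2 holds, $\inf_{n,j}a_{n,j}>0$, and $n\kappa(\mathbf a_n)^2\to\infty$. Then (1.1) holds for every $\rho>0$ and every weight satisfying Condition 2.1 uniformly in $n$.*

*ii) Suppose that $\liminf n\kappa(\mathbf a_n)^2<\infty$. Then (1.1) fails for some $\rho>0$ and some indicator weight that depends neither on $\theta$ nor on $n$.*

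**Proof.** Part i) follows from (2.2), since $d(\theta,\mathbf a_n)/\kappa(\mathbf a_n)\le o(\sqrt n)\|\theta-\mathbf a_n\|$.

For ii), note that $\mathcal A$ is bounded (§3.1). Pass to a subsequence along which $n\kappa(\mathbf a_n)^2$ is bounded and $\mathbf a_n\to\mathbf a_*$. For fixed $m\ge m_0$ and large $n$, Lemma 3.3 gives
$$P\Bigl(\max_{k\le m}Z_{-k,0}\ge e^{c_1\sqrt m}\Bigr)\ge c_1$$
at the parameter $\mathbf a_n$. By continuity, the same holds at $\mathbf a_*$. Thus, at $\mathbf a_*$, the series $\sum_kZ_{-k,0}$ diverges with positive probability.

Changing finitely many nonzero innovations does not affect divergence, so the series diverges almost surely. By Fatou's lemma, $\sigma_0^2\to\infty$ almost surely along $\mathbf a_n$. Hence $\|\mathbf Y_0\|\to\infty$ in probability.

We can therefore choose a further subsequence $n_k$ and radii $R_k\uparrow\infty$ such that, under $\mathbf a_{n_k}$,
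$$P(R_{k-1}<\|\mathbf Y_0\|\le R_k)\ge1-1/k.$$
Let $\varphi=\varphi_{\mathbf a_{n_k}}$ on the $k$-th annulus, and $\varphi=0$ elsewhere. At $n=n_k$, replacing $\varphi_{\mathbf a_{n_k}}$ by $\varphi$ changes $\sup_x|n^{-1/2}W_n-b^{\mathbf a_n}|$ by at most $2/k$ in mean.

By Theorem 2.2, this supremum at $\theta=\mathbf 0$ exceeds some $c'>0$ with probability bounded away from zero. So (1.1) fails for $\rho<c'/\sup_{\mathcal A}\|\mathbf a\|$. $\square$

**Remark.** The lower bound concerns the supremum over $\theta$; we do not claim that (2.2) is optimal at each $\theta$. Also, when $\kappa(\mathbf a_n)\to0$ and some coefficient tends to zero, (2.1) and (2.2) remain valid, but we do not determine the exact threshold for (1.1).

### 2.2. Robustness of the MD and GM estimators.

Let the weight now be vector-valued, and let $\mathcal N$ be a seminorm on functions of $x$ that is dominated by the supremum norm. The MD estimator minimizes $\mathcal N(W_n(\cdot,\theta))$ for $\mathcal N(W)=(\int\|W\|^2dF)^{1/2}$, where $F$ is a distribution function. The GM estimator makes it vanish for $\mathcal N(W)=\|\int W\,d\psi\|$, where $\psi$ has total variation at most one.

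Suppose that at most $m_n$ observations are replaced by arbitrary values, which may depend on the sample. Let $\widetilde W_n$ be computed from the altered data. Both estimators satisfy
$$\mathcal N(\widetilde W_n(\cdot,\hat{\mathbf a}_n))\le\mathcal N(\widetilde W_n(\cdot,\mathbf a_n)).\tag{2.5}$$

**Corollary 2.2.** *Let Conditions 1.1 and 2.2 hold, and let each coordinate of the weight satisfy Condition 2.1 with constant $\Phi$. Let $\mathbf a_n\in\mathcal A\cap\Theta$ and $\kappa_n=\kappa(\mathbf a_n)$. Assume that for some $\iota_n>0$*
$$\mathcal N(b^{\mathbf a_n}(\cdot,\theta))\ge\iota_n\|\theta-\mathbf a_n\|\qquad(\theta\in\Theta).$$
*Then every estimator in $\Theta$ satisfying (2.5) obeys*
$$\|\hat{\mathbf a}_n-\mathbf a_n\|=O_p\bigl(\iota_n^{-1}(\kappa_n^{-1}n^{-1/2}+m_n/n)\bigr).$$
*The factor $\kappa_n^{-1}$ can be omitted if $\inf_{n,j}a_{n,j}>0$ and $\sqrt n\,\iota_n\kappa_n\to\infty$.*

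**Proof.** At most $(p+1)m_n$ summands are altered, so $\sup\|\widetilde W_n-W_n\|\le Cm_n/\sqrt n$. Since $b^{\mathbf a}(\cdot,\mathbf a)=0$, (2.2) and (2.5) give
$$\sqrt n\,\iota_n\|\hat{\mathbf a}_n-\mathbf a_n\|\le O_p(1)\bigl(2+d(\hat{\mathbf a}_n,\mathbf a_n)/\kappa_n\bigr)+Cm_n/\sqrt n .$$
The first claim follows from $d\le1$. For the second, use $d\le C\|\hat{\mathbf a}_n-\mathbf a_n\|$ and absorb that term into the left side. $\square$

This gives a rate in the qualitative robustness statement [21, Theorem 2.1], where $\iota_n$ is constant and $\kappa_n$ is bounded below.

## 3. Main estimates.

### 3.1. Uniform bounds for the mixing coefficients.

For the upper bounds we consider the GARCH model
$$y_t=\sigma_t\varepsilon_t,\qquad\sigma_t^2=1+\sum_{j=1}^p(a_jy_{t-j}^2+w_j\sigma_{t-j}^2),\qquad a_j,w_j\ge0.\tag{3.1}$$
Unequal orders are included by adding zero coefficients. With the intercept omitted, (3.1) propagates the last $p$ values of $y^2$ and $\sigma^2$ by i.i.d. matrices. Let $\gamma$ be their top Lyapunov exponent, which equals $\gamma(\mathbf a)$ when all $w_j=0$. We assume $\gamma<0$ and put $\kappa=\min(1,|\gamma|)$.

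Write $\xi_t=\log\varepsilon_t^2$ and $c_{j,t}=a_j\varepsilon_t^2+w_j$. Define $Z_{t,t}=1$ and, for $k<t$,
$$Z_{k,t}=\sum_{k=t_0<t_1<\dots<t_l=t}\ \prod_{i=1}^lc_{t_i-t_{i-1},\,t_{i-1}},$$
where the sum runs over all paths with steps of length at most $p$. The variable $Z_{k,t}$ depends only on $\varepsilon_k,\dots,\varepsilon_{t-1}$. The stationary solution is $\sigma_t^2=\sum_{k\le t}Z_{k,t}$. Keeping only the paths through $m$ gives
$$Z_{k,t}\ge Z_{k,m}Z_{m,t}\qquad(k\le m\le t),\tag{3.2}$$
with independent factors.

The sequence $Z_{0,t}$ solves the recursion without intercept, so $\limsup t^{-1}\log Z_{0,t}\le\gamma$ almost surely. By (3.2) and the law of large numbers,
$$E\log Z_{0,m}\le m\gamma\le-m\kappa\qquad(m\ge1).\tag{3.3}$$
In particular $\log a_j+E\xi_0<0$ for every $j$, so $\mathcal A$ is bounded.

**Lemma 3.1.** *There are $K$ and $s_0\in(0,\delta]$, depending only on $G$, with the following property. Let $e^F$ be a nonzero polynomial in $\varepsilon_1^2,\dots,\varepsilon_m^2$, with nonnegative coefficients and of degree at most one in each variable. Then*
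$$Ee^{s(F-EF)}\le e^{Kms^2}\qquad(|s|\le s_0).$$
*In particular, $\|F-EF\|_4\le C\sqrt m$.*

**Proof.** The function $F$ is 1-Lipschitz in each $\xi_i$. Its $i$-th Doob martingale difference is therefore bounded by $X_i=|\xi_i|+E|\xi_i|$. Take $s_0=\delta/4$ and $K=EX_1^2e^{s_0X_1}<\infty$. Apply $e^x\le1+x+x^2e^{|x|}$ conditionally to each difference. For the last claim, take $s=\pm s_0/\sqrt m$. $\square$

**Lemma 3.2.** *Put $c_0=\min(s_0,1/(4K))$, $s=c_0\kappa$, and $Q_t=\sup_{m\ge0}e^{\kappa m/2}Z_{t-m,t}$. Then*
$$P(Q_t>x)\le x^{-s}\qquad(x\ge1).$$
*Moreover, $\sum_{m\ge n}Z_{t-m,t}\le3\kappa^{-1}e^{-\kappa n/2}Q_t$ for all $n\ge0$.*

**Proof.** Let $X_m=(e^{\kappa m/2}Z_{-m,0})^s$. Each $Z_{-m,0}$ either vanishes identically or is covered by Lemma 3.1. By (3.3), $EX_m\le e^{-s\kappa m/4}$. Hence $S:=\sum_{m\ge0}EX_m$ lies in $[1,\infty)$.

Let $\tau$ be the first $m$ with $X_m>x^s$. The event $\{\tau=k\}$ depends only on $\varepsilon_{-k},\dots,\varepsilon_{-1}$. For $m\ge k$, (3.2) and independence give
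$$E[X_m;\tau=k]\ge x^sP(\tau=k)\,EX_{m-k}.$$
Summing over $k$ and $m\ge k$ yields $S\ge x^sP(\tau<\infty)S$, which is the first claim. The second follows from $(1-e^{-\kappa/2})^{-1}\le3/\kappa$. $\square$

For the lower bounds we use the following elementary fact. If $EY=0$, $EY^2\ge c\mu^2$ and $EY^4\le C\mu^4$, then for some $c'=c'(c,C)>0$
$$P(Y\ge c'\mu)\ge c',\qquad P(Y\le-c'\mu)\ge c'.\tag{3.4}$$
Indeed, $2EY^\pm=E|Y|\ge(EY^2)^{3/2}(EY^4)^{-1/2}$, and the Paley–Zygmund inequality applies to $Y^\pm$.

**Lemma 3.3.** *Let all $w_j=0$. There are $c_1\in(0,1/2]$ and $m_0\ge6p$, depending on $G$ and $p$, with the following property. For every $\mathbf a\in\mathcal A$ and every integer $m\in[m_0,c_1\kappa^{-2}]$, there is $m'\in[m-2p,m]$ such that*
$$P(\log Z_{0,m'}\ge c_1\sqrt m)\ge c_1 .$$

**Proof.** The range of $m$ is empty unless $\kappa<1$, so we may assume $\gamma=-\kappa$. Put
$$F=\log\sum_{k=1}^p\ \sum_{t=m-p+1}^mZ_{k,t}.$$
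Solving the recursion without intercept gives
$$(A_m\cdots A_1)_{ij}=\varepsilon_{m+1-i}^2\sum_{k=1}^{p+1-j}a_{k+j-1}Z_{k,m+1-i}.$$
Since $\mathcal A$ is bounded, it follows that $EF\ge E\log\|A_m\cdots A_1\|-C\ge-m\kappa-C$.

Choose at least $m/(2p)$ disjoint blocks $J$ of $p$ consecutive integers in $[p+1,m-p]$. Every path counted in $F$ visits every block. So raising the variables $\xi_t$, $t\in J$, raises $F$ by at least the smallest of the increments. With $\xi'$ an independent copy of $\xi$, this gives
$$\operatorname{Var}E(F\mid\xi_t,\,t\in J)\ge\tfrac12E\Bigl[\bigl(\min_{t\in J}(\xi'_t-\xi_t)\bigr)^+\Bigr]^2>0 .$$
The right side depends only on $G$ and $p$. The centred conditional expectations for different blocks are orthogonal projections of $F$ onto orthogonal subspaces. Hence $\operatorname{Var}F\ge cm$.

By Lemma 3.1 and (3.4),
$$P(F\ge c\sqrt m-m\kappa-C)\ge c.$$
Here $m\kappa\le\sqrt{c_1m}$, and one of the $p^2$ summands is at least $e^F/p^2$. Taking $c_1$ small and $m_0$ large proves the lemma. $\square$

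Still with all $w_j=0$, suppose that $\kappa\le\kappa_0$ with $\kappa_0$ small, and apply the lemma with $m=\lfloor c_1\kappa^{-2}\rfloor$. By (3.2), there are a constant $c_2>0$ and an integer $m_*\ge c\kappa^{-2}$ such that
$$P(\log Z_{0,jm_*}\ge jc_2/\kappa)\ge c_1^j\qquad(j\ge1).\tag{3.5}$$
We have $Z_{-m,0}\le\sigma_0^2\le3Q_0/\kappa$, and $(3/\kappa)^{c_0\kappa}$ is bounded. So (3.5) and Lemma 3.2 give
$$c\,e^{-Cu}\le P(\kappa\log\sigma_0^2>u)\le Ce^{-cu}\qquad(u\ge0).\tag{3.6}$$

**Theorem 3.1.** *Let Condition 1.1 hold.*

*i) There are $C,c>0$, depending only on $G$, such that every model (3.1) with $\gamma<0$ satisfies*
$$\beta(t)\le Cp\,e^{-c\kappa^2t}\qquad(t\ge1).$$

*ii) There are $C,c,\kappa_0>0$, depending only on $G$ and $p$, such that every ARCH($p$) model with $\mathbf a\in\mathcal A$ and $\kappa\le\kappa_0$ satisfies*
$$\alpha(t)\ge c\,e^{-C\kappa^2t}\qquad(t\ge1).$$

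**Proof.** i) Fix $n\ge1$. Replace the innovations with indices $t\le0$ by independent copies, and mark the resulting variables with primes. Put $R_t=\sum_{k\le\min(t,0)}Z_{k,t}$. Then $\sigma_t^2-R_t$ is unchanged by the replacement, and $R_t=\sum_jc_{j,t-j}R_{t-j}$ for $t\ge1$.

Let $\mathsf P$ and $\mathsf P'$ be the conditional laws of $(y_t)_{t\ge n}$ and $(y'_t)_{t\ge n}$, given their respective innovations before time $n$. Conditioning on $(\varepsilon_t)_{t\le0}$ turns $\mathsf P$ into the conditional law of the future given this past, and $\mathsf P'$ into the unconditional law. Hence $\beta(n)\le E\,d_{TV}(\mathsf P,\mathsf P')$.

Continue both volatility recursions from time $n$ with the same arbitrary values $y_n,y_{n+1},\dots$. The difference $\Delta_t$ of the two squared volatilities satisfies
$$\Delta_t=D_t+\sum_{j\le t-n}w_j\Delta_{t-j},\qquad D_t=\sum_{j>t-n}\bigl(c_{j,t-j}R_{t-j}-c'_{j,t-j}R'_{t-j}\bigr),$$
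where $1\le j\le p$ in both sums. In particular, $\Delta_t$ does not depend on the values chosen. Also $|D_t|\le R_t+R_t'$, and $D_t=0$ for $t\ge n+p$.

Thus $\Delta_t=\sum_{i=n}^{n+p-1}\psi_{t-i}D_i$. Here $\psi_m$ is the value of $Z_{0,m}$ when all innovations are zero, and $\psi_m=0$ for $m<0$. Since $\psi_m\le Z_{0,m}$, (3.3) gives $\psi_m\le e^{-\kappa m}$.

All volatilities are at least one. By Condition 1.1, the one-step conditional laws at time $t$ differ by at most $L|\Delta_t|^\delta$ in total variation. Coupling them one step at a time gives
$$d_{TV}(\mathsf P,\mathsf P')\le L\sum_{t\ge n}|\Delta_t|^\delta\le C\kappa^{-1}\sum_{i=n}^{n+p-1}\bigl(R_i^\delta+(R_i')^\delta\bigr).$$

By Lemma 3.2, $R_i\le3\kappa^{-1}e^{-\kappa n/2}Q_i$ and $EQ_i^{s/2}\le2$, where $s=c_0\kappa\le\delta$. Using $\min(1,x)\le x^{s/(2\delta)}$, we obtain
$$\beta(n)\le2\sum_{i=n}^{n+p-1}E\min(1,C\kappa^{-1}R_i^\delta)\le4p\,(C/\kappa)^{s/(2\delta)}(3/\kappa)^{s/2}e^{-s\kappa n/4}.$$
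The powers of $1/\kappa$ are bounded because $s=c_0\kappa$. This proves i).

ii) Put $j=\lceil(t+p)/m_*\rceil\le C(1+\kappa^2t)$. By (3.6), there is a constant $R$ such that $\pi:=P(\kappa\log\sigma_0^2>Rj)$ satisfies $ce^{-Cj}\le\pi\le c_1^j/2$.

The variable $\sigma_{jm_*}^2$ is a function of $(y_k)_{k\ge t}$. It is at least $\sigma_0^2Z_{0,jm_*}$, with independent factors. By (3.5),
$$\alpha(t)\ge P(\kappa\log\sigma_0^2>Rj,\ \kappa\log\sigma_{jm_*}^2>Rj)-\pi^2\ge\pi(c_1^j-\pi)\ge c\,e^{-Cj}.\qquad\square$$

### 3.2. Bounds for the maximum of an empirical process.

Let $M^1,\dots,M^N$ be sums of martingale differences bounded by $h$. Suppose that their predictable variations are at most a common random variable $V$. Then
$$E\max_i|M^i|\le2\sqrt{EV\log2N}+h\log2N.\tag{3.7}$$
Indeed, $E\exp(\pm\mu M^i-\mu^2V)\le1$ for $0<\mu\le1/h$. Jensen's inequality gives $\mu E\max_i|M^i|\le\log2N+\mu^2EV$, and it remains to choose $\mu$.

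**Lemma 3.4.** *Let $X_t$ be a stationary sequence of random vectors whose absolute regularity coefficients are at most $Ae^{-t/\ell}$, where $\ell\ge1$ is an integer. Let $\mathcal F$ be a class with envelope $\Phi$, where $\|\Phi(X_0)\|_r\le1$ and $r>2$. Suppose that for every $\eta\in(0,1]$ the class is covered by $A\eta^{-A}$ brackets of $L^1$ width $\eta$. Then*
$$E\sup_{f\in\mathcal F}|\nu_nf|\le C(A,r)\sqrt\ell\qquad(n\ge1).$$

**Proof.** First let $\ell=1$. Clip the ends of the brackets to $[-\Phi,\Phi]$, and multiply all functions by $I\{\Phi\le H\}$, where $H=n^{1/(2r-2)}$. The cost is at most $2\sqrt nH^{1-r}=2$. Note that $Hn^{-1/2}$ is a negative power of $n$.

Fix $r'\in(2,r)$. For $N$ functions with $|f|\le2H$ and $\|f\|_{r'}\le\varsigma$, we claim that
$$E\max|\nu_nf|\le C\varsigma\sqrt{\log2N}+CHn^{-1/2}\log(2n)\log(2N).\tag{3.8}$$
Split the sample into blocks of length $m=\lceil3\log2n\rceil$. By Berbee's coupling lemma [19, Ch. 5], the odd blocks coincide with independent copies outside an event of probability at most $nAe^{-m}\le An^{-2}$. The same holds for the even blocks. By Davydov's inequality, the variance of a block sum is at most $C\varsigma^2$ times the length of the block. Now (3.7) gives (3.8).

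Let $f_k$ be the upper end of a $2^{-k}$-bracket containing $f$, and put $k_n=\lceil\frac12\log_2n\rceil$. Then
$$\nu_nf\le1+\nu_nf_0+\sum_{k=1}^{k_n}\nu_n(f_k-f_{k-1}).$$
At level $k$ there are at most $e^{C(k+1)}$ differences. Interpolation between $L^1$ and $L^r$ bounds their $L^{r'}$ norms by $C2^{-\chi k}$, for some $\chi>0$. By (3.8), the expected supremum is at most
$$C+C\sum_k2^{-\chi k}\sqrt{k+1}+CHn^{-1/2}\log^3(2n)\le C.$$
The lower ends of the brackets treat $-\nu_nf$ in the same way.

For general $\ell$, the case $n\le\ell$ is trivial. If $n>\ell$, apply the case $\ell=1$ to each of the $\ell$ residue classes. Each contributes at most $Cn^{-1/2}\sqrt{2n/\ell}$. $\square$

From now on, $(\mathcal F_t)$ is a filtration, $\varepsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and $G$ is any continuous distribution function. The variables $V_t=G(\varepsilon_t)$ are uniform on $[0,1]$. Almost surely, $I\{\varepsilon_t\le x\}=I\{V_t\le G(x)\}$ for all $x$.

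**Lemma 3.5.** *Let $S\subset\mathbb R^m$ be bounded, $r>2$ and $\chi\in(0,1]$. For $u\in S$, let $\lambda_t(u)$ and $\Gamma_t(u)\in[0,1]$ be $\mathcal F_{t-1}$-measurable. Suppose that*
$$|\lambda_t(u)|\le\Lambda_t,\qquad|\lambda_t(u)-\lambda_t(u')|\le\Lambda_t\|u-u'\|,\qquad|\Gamma_t(u)-\Gamma_t(u')|\le D_t\|u-u'\|^\chi,$$
*where $\Lambda_t,D_t$ are $\mathcal F_{t-1}$-measurable, $E\Lambda_t^r\le1$ and $ED_t\le A$. Then*
$$E\sup_{u\in S}\Bigl|n^{-1/2}\sum_{t=1}^n\lambda_t(u)\bigl[I\{V_t\le\Gamma_t(u)\}-\Gamma_t(u)\bigr]\Bigr|\le C(S,r,\chi,A).$$

**Proof.** Dropping the terms with $\Lambda_t>H=n^{1/(2r-2)}$ costs at most one, so assume $\Lambda_t\le H$. Write $f_t(u)=\lambda_t(u)I\{V_t\le\Gamma_t(u)\}$. For an adapted sequence $f$, put $M(f)=n^{-1/2}\sum_t(f_t-E[f_t\mid\mathcal F_{t-1}])$.

If $\|u-u'\|\le3\cdot2^{-k}$, then
$$|f_t(u)-f_t(u')|\le h_{t,k}(u'):=\Lambda_t\Bigl(3\cdot2^{-k}+I\{|V_t-\Gamma_t(u')|\le3D_t2^{-\chi k}\}\Bigr)\le4H.$$
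For every $u'$,
$$E[h_{t,k}^2(u')\mid\mathcal F_{t-1}]\le B_{t,k}:=C\Lambda_t^2\bigl(4^{-k}+\min(1,D_t2^{-\chi k})\bigr).$$
Hölder's inequality gives $EB_{t,k}\le C4^{-\chi'k}$ for some $\chi'>0$.

Take $2^{-k}$-nets in $S$ with at most $e^{C(k+1)}$ points, and let $u_k$ be a net point nearest to $u$. Put $k_n=\lceil(2\chi')^{-1}\log_2n\rceil$. Then
$$|M(f(u))|\le|M(f(u_0))|+\sum_{k=1}^{k_n}|M(f(u_k)-f(u_{k-1}))|+|M(h_{\cdot,k_n}(u_{k_n}))|+2n^{-1/2}\sum_tB_{t,k_n}^{1/2}.$$
The last term has mean at most $C$. Apply (3.7) to each of the other terms. The total is at most
$$C+C\sum_k2^{-\chi'k}\sqrt{k+1}+CHn^{-1/2}\log^2(2n)\le C.\qquad\square$$

We now turn to the general setting of [21, Theorem 3.3]. For each $\tau$ in an index set, let $\Xi_t=\Xi^\tau_t$ be a stationary adapted sequence. Let $\mathcal Z\subset\mathbb R^m$ be compact and convex, with $0\in\mathcal Z$. The functions $\lambda(z,\mathbf U)$ and $\Delta(x,z,\mathbf U)$ may depend on $\tau$. Put $\Gamma=G\circ\Delta$ and $\lambda_0=\lambda(0,\cdot)$, and define
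$$T_n(x,z)=\nu_n\bigl(\lambda(z,\Xi_{t-1})I\{\varepsilon_t\le\Delta(x,z,\Xi_{t-1})\}\bigr),\qquad S_n=\nu_n\bigl(\lambda_0(\Xi_{t-1})\bigr).$$
The symbol $O_p^\tau(1)$ means bounded in probability, uniformly in $n$ and $\tau$.

**Theorem 3.2.** *Let $G$ be continuous, and assume the following.*

*i) $\Delta(x,0,\mathbf U)=x$.*

*ii) The functions $\lambda$ and $\Gamma$ are continuously differentiable in $z$, with $\|\nabla\lambda\|+\|\nabla\Gamma\|\le D(\mathbf U)$. Whenever $|G(x)-G(x')|\le\eta$ and $\|z-z'\|\le\eta$,*
$$\|\nabla\Gamma(x,z,\mathbf U)-\nabla\Gamma(x',z',\mathbf U)\|+\|\nabla\lambda(z,\mathbf U)-\nabla\lambda(z',\mathbf U)\|\le\omega_\eta(\mathbf U).$$
*For some $r>2$, $\sup_\tau E[|\lambda_0(\Xi_0)|^r+D^2(\Xi_0)]<\infty$, and $\sup_\tau E\omega_\eta^2(\Xi_0)\to0$ as $\eta\to0$.*

*iii) Let $\mathcal G$ be the $\sigma$-algebra generated by the functions $\lambda,\Delta,D,\omega_\eta$. The strong mixing coefficient of $\Xi_0^{-1}\mathcal G$ and $\Xi_t^{-1}\mathcal G$ tends to zero as $t\to\infty$, uniformly in $\tau$.*

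*Then, for every $\rho>0$,*
$$\sup_{x,z}\bigl(|T_n(x,z)-G(x)S_n|-\rho\sqrt n\,\|z\|\bigr)^+=O_p^\tau(1).\tag{3.9}$$
*Consequently, $\sup_{x,z}(|T_n(x,z)|-\rho\sqrt n\|z\|)^+=O_p^\tau(1)$ if and only if $S_n=O_p^\tau(1)$.*

The summability and fourth-moment assumptions of [21] bound the variance of $S_n$. The moment conditions on derivatives are stated there pointwise in $(x,z)$, but the proof uses their envelope form. That is the form taken in ii).

**Proof.** We may assume $\omega_\eta\le2D$. Write $v=I\{V_t\le\Gamma(x,z,\Xi_{t-1})\}$. Then
$$T_n-G(x)S_n=\nu_n\bigl((\lambda(z)-\lambda_0)v\bigr)+\nu_n\bigl(\lambda_0(\Gamma-G(x))\bigr)+\sqrt n\,P_n\bigl(\lambda_0(v-\Gamma)\bigr).\tag{3.10}$$

*A uniform law of large numbers.* Let $f(\Xi_{t-1},V_t)$ be $\mathcal G\otimes\mathcal B$-measurable and bounded in $L^{r'}$ uniformly in $\tau$, for some $r'>1$. Then $\sup_\tau E|(P_n-P)f|\to0$. To see this, truncate $f$ and subtract its conditional mean given $\mathcal F_{t-1}$. The differences are orthogonal, and the covariances of the conditional means tend to zero uniformly by iii).

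*The first two terms.* Integrating along the segment from $0$ to $z$, we bound their sum by
$$\sqrt n\,\|z\|\sup_{x,z,z'}\Bigl(\|(P_n-P)(v(x,z)\nabla\lambda(z'))\|+\|(P_n-P)(\lambda_0\nabla\Gamma(x,z'))\|\Bigr).$$
Divide the index set into cells of size $\eta$ in $(G(x),z,z')$. Their number is finite and independent of $\tau$. By i) and ii), on each cell $\Gamma$ varies by at most
$$h_\eta=\eta+\eta D+\operatorname{diam}(\mathcal Z)\,\omega_\eta .$$
So the two classes have brackets of mean width at most $CE(\omega_\eta+Dh_\eta)$ and $CE|\lambda_0|\omega_\eta$, respectively. Both widths tend to zero with $\eta$, uniformly in $\tau$. The ends of the brackets are bounded in $L^{2r/(r+2)}$, and $2r/(r+2)>1$. Hence the supremum tends to zero in probability, uniformly in $\tau$.

*The third term.* Choose $\eta$ so that $\sup_\tau E|\lambda_0|\omega_\eta\le\rho/8$. Choose finitely many points $x_l$ such that every $G(x)$ is within $\eta$ of some $G(x_l)$. For $u\in[0,1]$, let $\Gamma_l^\pm(u,z)$ be
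$$u+\Gamma(x_l,z)-G(x_l)\pm\|z\|\omega_\eta,$$
clipped to $[0,1]$. If $|G(x)-G(x_l)|\le\eta$, then by i) and ii)
$$\Gamma_l^-(G(x),z)\le\Gamma(x,z)\le\Gamma_l^+(G(x),z),$$
and the outer terms differ by at most $2\|z\|\omega_\eta$.

The functions $\Gamma_l^\pm$ are Lipschitz in $(u,z)$ with constant $1+3D$. Apply Lemma 3.5 to them, taking the positive and negative parts of $\lambda_0$ as weights. By monotonicity of the indicators, the third term of (3.10) is at most
$$\zeta_n+2\sqrt n\,\|z\|\,P_n(|\lambda_0|\omega_\eta)$$
in absolute value, where $\sup_{n,\tau}E\zeta_n<\infty$. Moreover, $P_n(|\lambda_0|\omega_\eta)\le\rho/4$ with probability tending to one, uniformly in $\tau$.

Thus the left side of (3.9) is at most $\zeta_n$ with probability tending to one, uniformly in $\tau$. For each fixed $n$ its mean is bounded uniformly in $\tau$. This proves (3.9).

Sufficiency of $S_n=O_p^\tau(1)$ is now immediate. Necessity follows because $T_n(x,0)\to S_n$ as $x\to\infty$. $\square$

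## References

1. M. A. Arcones, B. Yu. Central limit theorems for empirical and U-processes of stationary mixing sequences. *J. Theoret. Probab.* 7 (1994).
2. M. V. Boldin. On empirical processes in heteroscedastic time series and their use for hypothesis testing and estimation. *Math. Methods Statist.* 9 (2000).
3. T. Bollerslev. Generalized autoregressive conditional heteroskedasticity. *J. Econometrics* 31 (1986).
4. P. Bougerol, N. Picard. Stationarity of GARCH processes and of some nonnegative time series. *J. Econometrics* 52 (1992).
5. F. Boussama. *Ergodicité, mélange et estimation dans les modèles GARCH.* Thesis, Université Paris 7, 1998.
6. J. Dedecker, M. Kroll, F. Merlevède, M. Wendler. The empirical process of strongly mixing data. arXiv:2612.26461.
7. P. Doukhan, P. Massart, E. Rio. Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* 31 (1995).
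8. P. Doukhan, M. H. Neumann. Absolute regularity of semi-contractive GARCH-type processes. *J. Appl. Probab.* 56 (2019).
9. R. F. Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50 (1982).
10. C. Francq, J.-M. Zakoïan. Mixing properties of a general class of GARCH(1,1) models without moment assumptions on the observed process. *Econometric Theory* 22 (2006).
11. P. Fryzlewicz, S. Subba Rao. Mixing properties of ARCH and time-varying ARCH processes. *Bernoulli* 17 (2011).
12. G. Giacomin. *Random Polymer Models.* Imperial College Press, 2007.
13. L. Giraitis, P. Kokoszka, R. Leipus. Stationary ARCH models: dependence structure and central limit theorem. *Econometric Theory* 16 (2000).
14. J. F. C. Kingman. A martingale inequality in the theory of queues. *Proc. Cambridge Philos. Soc.* 60 (1964).
15. H. L. Koul. *Weighted Empirical Processes in Dynamic Nonlinear Models.* Springer, 2002.
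16. H. L. Koul, M. Ossiander. Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. *Ann. Statist.* 22 (1994).
17. C. M. Newman, M. S. T. Piza. Divergence of shape fluctuations in two dimensions. *Ann. Probab.* 23 (1995).
18. Y. Nishiyama. Weak convergence of some classes of martingales with jumps. *Ann. Probab.* 28 (2000).
19. E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, 2017.
20. S. Sixta, J. S. Rosenthal. Convergence rate bounds for iterative random functions using one-shot coupling. arXiv:2112.03982.
21. A. A. Sorokin. Uniform bound for strong mixing coefficient and maximum of residual empirical process of ARCH sequence (in Russian). arXiv:math/0610747.
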